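# The Rate of Convergence of the Stochastic Branch and Bound Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic branch and bound method of Norkin, Pflug and Ruszczyński is known to converge almost surely. We derive finite-time error bounds for the unmodified method. The mean bounds are assumed valid and consistent, and the sampling errors accumulated along branches of the partition tree are assumed to grow like the square root of time, in conditional mean square. Certain discontinuous integrands are covered. If $O(\varepsilon^{-d})$ cells, $d>0$, have a mean lower bound more than $\varepsilon$ below the optimal value, then after $k$ iterations this value is estimated with error $O(k^{-1/(d+2)})$, in expectation and almost surely. The approximate solutions converge at the same rate under an additional margin condition. For integer $d$ the exponent is sharp in the worst case, even for bounded Lipschitz observations that use one scenario for all cells. This is shown for a fixed tie-breaking rule and problems depending on $k$.

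**Key words.** Stochastic Programming, Global Optimization, Branch and Bound Method, Rate of Convergence.

## 1 Introduction

Branch and bound needs bounds on the optimal values of subproblems, and in stochastic programming these are often available only through simulation. Norkin, Pflug and Ruszczyński [10] proposed to average random bounds over the iterations and always to split the set with the lowest average. Their main theorem [10, Theorem 3.1] states that the resulting estimates and solutions converge with probability one, provided that the random bounds have a common modulus of continuity. It gives no rate. The purpose of this paper is to determine the rate.

The problem is
$$F^*=\min_{x\in X\cap D}\,[F(x)=\mathbb E f(x,\theta)],\tag{1.1}$$
where $X\subset\mathbb R^n$ is compact, $D$ is closed and meets $X$, and $F$ is continuous. The integrand $f$ need not be continuous.

**Example 1.1.** Suppose that $|f(x,\theta)-f(y,\theta)|\le K(\theta)\|x-y\|$, with $K$ and $f(x,\cdot)$ square integrable. Facility location with Lipschitz service costs is of this type.

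**Example 1.2.** Let $\theta$ have a bounded density in $\mathbb R^n$. Let $f(x,\theta)$ be $0$ if the Euclidean distance from $x$ to $\theta$ is at most a given radius, and $1$ otherwise. Then $F(x)$ is the probability that a facility at $x$ fails to cover a random customer. The natural random bounds take only the values $0$ and $1$, and violate the continuity assumption of [10].

Two features of the method make a quantitative analysis difficult:

- a new set inherits the average of its parent, so its estimate carries the bias of all its ancestors;
- the selection rule has no confidence term, so a set containing the solution may be passed over for a long time.

Let $N(\varepsilon)$ be the number of sets in the partition tree whose mean lower bound is below $F^*-\varepsilon$. For monotone bounds, this is the number of splits needed to reach accuracy $\varepsilon$ when there is no noise. Under assumptions A1–A3 below, with noise level $\sigma$, we prove that the expected error in the optimal value after $k$ iterations is at most a constant times
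$$\varepsilon+\frac{N(\varepsilon)}k+\sigma\sqrt{\frac{N(\varepsilon)+1}{k}}\qquad\text{for every }\varepsilon>0 .$$
Under a margin condition A4, the same holds for the error of the approximate solution. Each of the four assertions of [10, Theorem 3.1] receives a quantitative counterpart. In both examples, with dyadic partitioning, the optimal value is estimated at the rate $k^{-1/(n+2)}$. We also construct Lipschitz problems showing that this exponent cannot be improved uniformly.

Later work on the method includes stochastic minorants and probability objectives [9], laws of large numbers for path-dependent sampling [5], and empirical bounds [13]. To our knowledge it contains no rate for the algorithm of [10]. The closest finite-time analysis is that of Dimitrakakis [3]. He studies modified algorithms for belief trees, and estimates how long an optimal branch waits and how deeply a branch with a given gap is expanded.

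The exponent $1/(d+2)$ and the counting of near-optimal cells are familiar from bandit algorithms with confidence terms and light-tailed noise [2, 8, 14]. Those algorithms make one evaluation per observation, whereas the present method evaluates every current set at each iteration. We therefore claim no advantage over them in the number of evaluations. Their lower bounds rely on independent noise at every evaluation and do not apply here.

Our upper bound adapts the "be the leader" inequality [7] and the division of time at branching events used for branching experts [6, 12]. The lower bound was suggested by rank-based particle systems such as the Atlas model [1].

Section 2 recalls the method and states the assumptions. Section 3 contains the convergence results. In section 4 the assumption on the noise is verified for the two examples, and section 5 presents the slowly converging problems.

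## 2 The method

### 2.1 Outline of the method

A deterministic rule $\Psi$ covers a compact set by finitely many compact subsets. Applying it repeatedly to $X$, and discarding sets that miss $D$, produces a tree $\mathcal S$ whose nodes we call *cells*. Different nodes count as different cells, even if they coincide as sets. The depth of $Z$ is $\operatorname{lev}(Z)$, with $\operatorname{lev}(X)=0$. We write $Z'\preceq Z$ if $Z'$ is $Z$ or a descendant of $Z$. A *chain* is a sequence of cells in which each is $\preceq$ its predecessor.

Every cell has a selected point $s(Z)\in Z\cap D$ and deterministic mean bounds $L(Z)$, $U(Z)$. Put
$$F^*(Z)=\min_{Z\cap D}F,\qquad \bar F(Z)=\max_{Z\cap D}F,\qquad \gamma(Z)=\max\{U(Z),\bar F(Z)\}-L(Z).$$

**A1.** *For every cell, $L(Z)\le F^*(Z)$ and $F(s(Z))\le U(Z)$.*

**A2.** *The numbers $\gamma_l=\sup\{\gamma(Z):\operatorname{lev}(Z)\ge l\}$ tend to $0$.*

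Each level is finite, so A2 implies $\gamma_0<\infty$.

At iteration $t$, random observations $\xi_t(Z)$ of $L(Z)$ and $\eta_t(Z)$ of $U(Z)$ are available. They are defined for all cells and adapted to a filtration $(\mathcal F_t)$. For $t<t'$ let $G(t,t')$ be the supremum of the two quantities
$$\Big|\sum_{i=p+1}^q\big(\xi_i(Z_i)-L(Z_i)\big)\Big|,\qquad \Big|\sum_{i=p+1}^q\big(\eta_i(Z_i)-U(Z_i)\big)\Big|$$
over $t\le p<q\le t'$ and all chains $Z_{p+1},\dots,Z_q$. Put $G(t,t)=0$. The function $G$ increases with the interval and is subadditive over adjacent intervals.

**A3.** *There is $\sigma\ge0$ such that $\mathbb E[G(t,t+\ell)^2\mid\mathcal F_t]\le\sigma^2\ell$ for all $t\ge0$, $\ell\ge1$.*

The last assumption is needed for only some of the results.

**A4.** *There is $\lambda\ge1$ such that $\gamma(Z)\le\lambda\,(F^*(Z)-L(Z))$ for every cell.*

**Remark 2.1.** If $\gamma(Z)\le K(\operatorname{diam}Z)^p$, then A4 can be enforced without knowing $K$. Subtract $c(\operatorname{diam}Z)^p$ from $\xi_t(Z)$ and $L(Z)$, with any $c>0$. This leaves $G$ unchanged and gives $\lambda=1+K/c$.

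### 2.2 The algorithm

The algorithm is that of [10, section 2.2].

**Initialization.** Set $\mathcal P_1=\{X\}$, $L_1(X)=\xi_1(X)$, $U_1(X)=\eta_1(X)$.

**Partitioning.** Choose the *record* $Y_k$ minimizing $L_k$ over $\mathcal P_k$. Choose $X_k$ minimizing $U_k$ over $\mathcal P_k$, and report $x^k=s(X_k)$. Ties are broken in any $\mathcal F_k$-measurable way. Replace $Y_k$ by its children in $\mathcal S$ to obtain $\mathcal P_{k+1}$.

**Bound estimation.** For $Z\in\mathcal P_{k+1}$, with $Z\preceq\bar Z\in\mathcal P_k$, set
$$L_{k+1}(Z)=\frac{kL_k(\bar Z)+\xi_{k+1}(Z)}{k+1},\qquad U_{k+1}(Z)=\frac{kU_k(\bar Z)+\eta_{k+1}(Z)}{k+1},$$
and return to Partitioning.

For $Z\in\mathcal P_k$ and $i\le k$, let $S_i(Z)$ be the cell of $\mathcal P_i$ with $Z\preceq S_i(Z)$. Then
$$L_k(Z)=\frac1k\sum_{i=1}^k\xi_i(S_i(Z)),\qquad U_k(Z)=\frac1k\sum_{i=1}^k\eta_i(S_i(Z)).\tag{2.1}$$
The records $Y_1,Y_2,\dots$ are distinct cells. Some cell of $\mathcal P_k$ contains a solution of (1.1), and all its ancestors have $L\le F^*$. Hence A1 gives
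$$L_k(Y_k)\le F^*+G(0,k)/k.\tag{2.2}$$

## 3 Convergence

### 3.1 Convergence a.s.

We first observe that the argument of [10] needs continuity of the observations only to control $G$.

**Theorem 3.1.** *Assume A1, A2 and $G(0,k)/k\to0$ a.s. Then $L_k(Y_k)$, $\bar F(Y_k)$, $U_k(X_k)$ and $F(x^k)$ converge to $F^*$ a.s.*

**Proof.** Fix a path with $G(0,k)=o(k)$, and let $Z_k\in\mathcal P_k$ be arbitrary. Given $l$, there is an iteration $\tau$ after which no cell of level less than $l$ is split. For $\tau<i\le k$, either $S_i(Z_k)=Z_k$ or both cells have level at least $l$. In either case their values of $L$ differ by at most $2\gamma_l$, and so do their values of $U$. The functions $L$ and $U$ are bounded and $l$ is arbitrary, so (2.1) gives
$$L_k(Z_k)-L(Z_k)\to0,\qquad U_k(Z_k)-U(Z_k)\to0.$$

Since the records are distinct, $\gamma(Y_k)\to0$. From (2.2) and $L(Y_k)\ge F^*-\gamma(Y_k)$ it follows that $L_k(Y_k)$, $L(Y_k)$, $U(Y_k)$ and $\bar F(Y_k)$ tend to $F^*$. Finally,
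$$F^*\le F(x^k)\le U(X_k)=U_k(X_k)+o(1)\le U_k(Y_k)+o(1)=F^*+o(1).\qquad\square$$

**Remark 3.1.** A3 implies $G(0,k)=o(k)$ a.s., by the Chebyshev inequality and the Borel–Cantelli lemma along $k=2^l$.

The hypotheses of Theorem 3.1 also hold in the setting of [10], which includes the law of large numbers for each cell. There A1 and A2 are immediate. To bound $G$, replace the cells of a chain deeper than level $l$ by their ancestor at level $l$. By the continuity assumption of [10], this changes each term by an amount that tends to zero uniformly as $l\to\infty$. The new chain has at most $l+1$ constant stretches, drawn from finitely many cells, and each contributes $o(k)$. Thus Theorem 3.1 contains the main theorem of [10].

### 3.2 Accuracy estimates

Fix $\kappa\in[0,1)$ and $\varepsilon>0$. These parameters belong to the analysis only. Define the *deficit* of a cell by
$$a(Z)=F^*-L(Z)+\kappa(\bar F(Z)-F^*),$$
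and let
$$N(\varepsilon)=\#\{Z\in\mathcal S:a(Z)>\varepsilon\},\qquad A(\varepsilon)=\sum_{Z\in\mathcal S}(a(Z)-\varepsilon)_+ .$$
The count in the introduction is the case $\kappa=0$. Since
$$a(Z)\le\gamma(Z)-(1-\kappa)(\bar F(Z)-F^*)\le\gamma(Z),\tag{3.1}$$
A2 shows that $N(\varepsilon)<\infty$ and $A(\varepsilon)\le\gamma_0N(\varepsilon)$. Call iteration $t$ *exceptional* if $a(Y_t)>\varepsilon$. There are at most $N(\varepsilon)$ such iterations.

Fix $k$. We divide $\{1,\dots,k\}$ into blocks $(\tau_{j-1},\tau_j]$ with nominal lengths $\ell_j$. Start with $\tau_0=0$ and $\ell_1=1$. Let $\tau_j$ be the smallest of $\tau_{j-1}+\ell_j$, $k$, and the first exceptional iteration after $\tau_{j-1}$. Put $\ell_{j+1}=1$ if $\tau_j$ is exceptional, and $\ell_{j+1}=2\ell_j$ otherwise. Stop when $\tau_j=k$. Only the last iteration of a block can be exceptional. Write
$$G_j=G(\tau_{j-1},\tau_j),\qquad H=\sum_jG_j,\qquad \tilde R_k=\varepsilon+\frac{A(\varepsilon)+H}{k}.$$

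**Lemma 3.1.** *Assume A1 and A2. On every path, for all $t\le k$,*
$$G(0,t)\le k\tilde R_k,\qquad t\,|L_t(Y_t)-F^*|\le2k\tilde R_k,\tag{3.2}$$
*and*
$$\kappa\sum_{t=1}^k(\bar F(Y_t)-F^*)\le20k\tilde R_k.\tag{3.3}$$

**Proof.** Subadditivity gives $G(0,t)\le H$. Put $\psi_t=\kappa(\bar F(Y_t)-F^*)\ge0$, $M_0=0$ and
$$M_t=t\,(L_t(Y_t)-F^*+\varepsilon)+\sum_{i=1}^t(a(Y_i)-\varepsilon)_+ .$$
The last sum is at most $A(\varepsilon)$, because the records are distinct.

Let $0\le p<t$. We claim that, if $t=p+1$ or if $(p,t]$ contains no exceptional iteration,
$$M_t-M_p\ge(t-p)\psi_t-G(p,t).\tag{3.4}$$
Indeed, $L_p(S_p(Y_t))\ge L_p(Y_p)$ for $p\ge1$. Reading $pL_p(Y_p)$ as $0$ for $p=0$, we obtain from (2.1)
$$tL_t(Y_t)-pL_p(Y_p)\ge\sum_{i=p+1}^tL(S_i(Y_t))-G(p,t).$$
If $t=p+1$, then (3.4) follows from
$$L(Y_t)-F^*+\varepsilon+(a(Y_t)-\varepsilon)_+\ge\psi_t.$$
In the other case, note that $S_i(Y_t)$ belongs to $\mathcal P_i$ and is split no later than iteration $t$. It is therefore one of $Y_i,\dots,Y_t$, and its deficit is at most $\varepsilon$. Thus
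$$L(S_i(Y_t))-F^*+\varepsilon\ge\kappa\big(\bar F(S_i(Y_t))-F^*\big)\ge\psi_t,$$
and summation gives (3.4).

Applying (3.4), separately to the last step of the block when necessary, we get
$$M_t-M_p\ge-2G_j\qquad(\tau_{j-1}\le p\le t\le\tau_j).\tag{3.5}$$
Hence $M_t\ge-2H$ for $t\le k$, and so
$$t(L_t(Y_t)-F^*)\ge-\varepsilon t-A(\varepsilon)-2H.$$
Together with (2.2), this proves (3.2).

To prove (3.3), let $\Delta_j=M_{\tau_j}-M_{\tau_{j-1}}+3G_j$, which is nonnegative by (3.5). For the last iteration of block $j$, two applications of (3.4) give
$$\psi_{\tau_j}\le M_{\tau_j}-M_{\tau_j-1}+G_j\le M_{\tau_j}-M_{\tau_{j-1}}+2G_j\le\Delta_j.$$
Now let $\tau_{j-1}<t<\tau_j$. Then $\ell_j>1$, so the preceding block has exactly $\ell_j/2$ iterations and none of them is exceptional. By (3.4) with $p=\tau_{j-2}$, and by (3.5),
$$\tfrac12\ell_j\psi_t\le M_t-M_{\tau_{j-2}}+G_{j-1}+G_j\le\Delta_{j-1}+\Delta_j.$$
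There are fewer than $\ell_j$ such $t$. Summing over the blocks and using (2.2), we obtain
$$\sum_{t\le k}\psi_t\le5\sum_j\Delta_j=5(M_k+3H)\le5\big(\varepsilon k+A(\varepsilon)+4H\big).\qquad\square$$

**Lemma 3.2.** *Assume A1–A3. Then*
$$H\le4\sigma\sqrt{(N(\varepsilon)+1)k}+H^\circ,$$
*where $\mathbb EH^\circ=0$ and $\mathbb E(H^\circ)^2\le2\sigma^2k$.*

**Proof.** After the last block set $\tau_j=k$ and $\ell_j=G_j=0$. The $\tau_j$ are bounded stopping times, $\ell_j$ is $\mathcal F_{\tau_{j-1}}$-measurable, and $G_j$ is $\mathcal F_{\tau_j}$-measurable. Since $G_j\le G(\tau_{j-1},\tau_{j-1}+\ell_j)$, applying A3 on each event $\{\tau_{j-1}=t,\ \ell_j=\ell\}$ yields
$$\mathbb E[G_j^2\mid\mathcal F_{\tau_{j-1}}]\le\sigma^2\ell_j.$$
Put $H^\circ=\sum_{j\le k}(G_j-\mathbb E[G_j\mid\mathcal F_{\tau_{j-1}}])$. This is a sum of martingale differences, so
$$\mathbb EH^\circ=0,\qquad H-H^\circ\le\sigma\sum_j\sqrt{\ell_j},\qquad\mathbb E(H^\circ)^2\le\sigma^2\,\mathbb E\sum_j\ell_j.$$

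The blocks form at most $N(\varepsilon)+1$ runs with nominal lengths $1,2,4,\dots$. A run of $q$ blocks covers $r\ge2^{q-1}$ iterations. Within it, therefore, $\sum\ell_j\le2r$ and $\sum\sqrt{\ell_j}\le(2+\sqrt2)\sqrt r$. The numbers $r$ add up to $k$, and the Cauchy–Schwarz inequality completes the proof. $\square$

We can now state the main result. Let
$$R_k=\varepsilon+\frac{A(\varepsilon)}k+4\sigma\sqrt{\frac{N(\varepsilon)+1}k}.$$

**Theorem 3.2.** *Assume A1–A3. For all $\kappa\in[0,1)$, $\varepsilon>0$ and $k\ge1$:*

(i) $\mathbb E|L_k(Y_k)-F^*|\le2R_k$;

(ii) *if $\kappa>0$, then* $\ \mathbb E\,\frac1k\sum_{t=1}^k(\bar F(Y_t)-F^*)\le20R_k/\kappa$.

*If A4 also holds, then*

(iii) $\mathbb E|U_k(X_k)-F^*|\le3\lambda R_k$;

(iv) $\mathbb EF(x^k)-F^*\le6\lambda^2R_k$.

**Proof.** By Lemma 3.2, $\mathbb E\tilde R_k\le R_k$. It thus suffices to prove the inequalities on each path, with $\tilde R_k$ in place of $R_k$. For (i) and (ii) this is Lemma 3.1.

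For $Z\in\mathcal P_k$, let $\hat L(Z)$ and $\hat U(Z)$ be the averages of $L$ and $U$ over $S_1(Z),\dots,S_k(Z)$. By (3.2) they differ from $L_k(Z)$ and $U_k(Z)$ by at most $\tilde R_k$. Since $L_k(Z)\ge L_k(Y_k)$, we also have
$$\hat L(Z)\ge F^*-3\tilde R_k\qquad(Z\in\mathcal P_k).\tag{3.6}$$

Let $Z^*\in\mathcal P_k$ contain a solution. Each $S=S_i(Z^*)$ has $F^*(S)=F^*$, so A4 gives
$$U(S)-F^*\le(\lambda-1)(F^*-L(S)).$$
Averaging and using (3.6), we get $\hat U(Z^*)-F^*\le3(\lambda-1)\tilde R_k$. As $U\ge F^*$ on all cells,
$$F^*-\tilde R_k\le U_k(X_k)\le U_k(Z^*)\le F^*+(3\lambda-2)\tilde R_k.$$
This proves (iii), and also shows that $\hat U(X_k)\le F^*+3\lambda\tilde R_k$.

The point $x^k$ lies in every $S=S_i(X_k)$. By A4 and $F^*(S)\le U(S)$,
$$F(x^k)\le L(S)+\gamma(S)\le\lambda U(S)-(\lambda-1)L(S).$$
Averaging and using (3.6) again gives $F(x^k)-F^*\le(3\lambda^2+3\lambda-3)\tilde R_k\le6\lambda^2\tilde R_k$. $\square$

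Assertion (ii) supplies an accurate point even without A4: take $s(Y_t)$ with $t$ uniform in $\{1,\dots,k\}$.

**Remark 3.2.** Assumption A4 cannot simply be omitted from (iv). Let $F$ take the values $0,\frac12,\frac12,0,1$ on $X=D=\{1,\dots,5\}$, and let there be no noise. Split $X$ into $Z=\{1,2,3\}$ and $Z'=\{4,5\}$, split $Z$ into $\{1,2\}$ and $\{3\}$, and split pairs into singletons. Take $U=F\circ s$, with $s(Z)=1$, $s(\{1,2\})=2$ and $s(Z')=5$. Let the lower bounds be exact, except that $L(Z')=-1$ and $L(Z)=-1/q$ for an integer $q\ge2$.

For $\kappa=0$ we have $N(\varepsilon)\le2$ and $A(\varepsilon)\le2$, whatever $q$ is. The cell $Z$ is split at iteration $q+1$ or $q+2$. At the next iteration its children have the smallest upper estimates, and the reported point has error $\frac12$.

### 3.3 Rate of convergence

**Corollary 3.1.** *Assume A1–A3 and fix $\kappa\in[0,1)$. Consider the error in Theorem 3.2(i), the error in (ii) if $\kappa>0$, and the errors in (iii) and (iv) if A4 holds.*

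(a) *If $N(\varepsilon)\le C_0\varepsilon^{-d}$ on $(0,1]$ for some $d>0$, then their expectations are at most $Ck^{-1/(d+2)}$, where $C$ depends only on $C_0,\gamma_0,\sigma,\kappa,\lambda$. The errors themselves are $O(k^{-1/(d+2)})$ a.s.*

(b) *If $N(\varepsilon)\le C_0\log(2/\varepsilon)$ on $(0,1]$, then their expectations are $O(\sqrt{(\log k)/k})$.*

**Proof.** For the expectations, use $A(\varepsilon)\le\gamma_0N(\varepsilon)$, with $\varepsilon=k^{-1/(d+2)}$ in (a) and $\varepsilon=k^{-1/2}$ in (b).

In case (a), Lemma 3.2 gives
$$\mathbb P\{H^\circ>k\varepsilon\}\le2\sigma^2k^{-d/(d+2)},$$
which is summable along $k=2^l$. So $\tilde R_k=O(k^{-1/(d+2)})$ a.s. along this sequence. The pathwise estimates in the proof of Theorem 3.2 use only (3.2) and (3.3). They therefore hold at every iteration $t\in(k/2,k]$, with $2\tilde R_k$ in place of $\tilde R_k$. $\square$

## 4 Stochastic bounds

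We now verify A3. In this section the pairs of random functions $(\xi_t,\eta_t)$ are independent copies of one pair $(\xi,\eta)$, with means $L$ and $U$, and they generate the filtration. This is the situation when one fresh scenario is drawn at each iteration and used for all cells.

### 4.1 A sufficient condition

Write $\operatorname{osc}(Z)=\sup_{Z'\preceq Z}|\xi(Z')-\xi(Z)|$.

**Lemma 4.1.** *Let every cell have at most $b$ children, and let $\rho\in(0,1)$, $K>0$. Suppose that $\xi$ satisfies one of the following conditions for all $Z$:*

(a) *$\operatorname{osc}(Z)\le\bar K\rho^{\operatorname{lev}(Z)}$, where $\mathbb E\bar K^2\le K^2$ and $\operatorname{Var}\xi(X)\le K^2$;*

(b) *$|\xi(Z)|\le K$ and $\mathbb E\operatorname{osc}(Z)^2\le K^2\rho^{2\operatorname{lev}(Z)}$.*

*Suppose that $\eta$ also satisfies one of them. Then A3 holds with $\sigma=C(b,\rho)K$.*

**Proof.** We use two standard inequalities for independent centered vectors $V_1,\dots,V_\ell\in\mathbb R^\nu$. Let $\Lambda=\log(\nu+2)$, and let $\|\cdot\|_2$ denote the $L^2$ norm. Nemirovski's inequality [4] gives
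$$\Big\|\,\big|\textstyle\sum_iV_i\big|_\infty\Big\|_2\le C\big(\Lambda\textstyle\sum_i\mathbb E|V_i|_\infty^2\big)^{1/2}.\tag{4.1}$$
If all coordinates are bounded by $c$ and have variance at most $v^2$, then Bernstein's inequality and [11, Lemma 2.2.10] give
$$\Big\|\,\big|\textstyle\sum_iV_i\big|_\infty\Big\|_2\le C\big(v\sqrt{\ell\Lambda}+c\Lambda\big).\tag{4.2}$$

It suffices to bound the part of $G(0,\ell)$ that comes from $\xi$. Let $\zeta_i=\xi_i-L$. Put $\delta_i(X)=\zeta_i(X)$, and $\delta_i(Z)=\zeta_i(Z)-\zeta_i(Z^-)$ when $Z$ has parent $Z^-$. Define
$$T_h=\max_{\operatorname{lev}(Z)=h}\ \max_{0\le p<q\le\ell}\Big|\sum_{i=p+1}^q\delta_i(Z)\Big|.$$
In a chain, the cells of level at least $h$ occupy an interval of indices and have the same ancestor at level $h$. By telescoping, $|\sum_i\zeta_i(Z_i)|\le\sum_hT_h$ for every chain, and only levels up to the depth of the chain are needed. Doob's inequality gives
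$$\|T_h\|_2\le4\Big\|\max_{\operatorname{lev}(Z)=h}\Big|\sum_{i\le\ell}\delta_i(Z)\Big|\,\Big\|_2 .$$
The maximum is over at most $b^h$ cells. From now on $C$ may depend on $b$ and $\rho$.

Under (a), inequality (4.1) yields $\|T_h\|_2\le CK\rho^h\sqrt{(h+1)\ell}$. Summation over $h$ finishes this case.

Under (b), inequality (4.2) yields
$$\|T_h\|_2\le CK\big(\rho^h\sqrt{(h+1)\ell}+h+1\big).$$
Let $l\ge0$ be the least integer with $\rho^l\le\ell^{-1/2}$. Then $l=O(\log 2\ell)$, so $\sum_{h\le l}\|T_h\|_2\le CK\sqrt\ell$. Truncating a chain at level $l$ changes its sum by at most
$$\max_{\operatorname{lev}(Z)=l}\ \sum_{i\le\ell}\big(\operatorname{osc}_i(Z)+\mathbb E\operatorname{osc}(Z)\big).$$
After centering, (4.2) bounds the $L^2$ norm of this quantity by
$$2\ell K\rho^l+CK\big(\rho^l\sqrt{(l+1)\ell}+l+1\big)\le C'K\sqrt\ell.\qquad\square$$

**Remark 4.1.** Some condition linking the observations at different cells is necessary even for convergence. Let $F=L=0$, let every cell have two children, and let all $\xi_t(Z)$ be independent symmetric signs. Then $(k+1)L_{k+1}(Y_{k+1})-kL_k(Y_k)$ is at most the minimum of two fresh signs. Hence $\limsup L_k(Y_k)\le-\frac12$ a.s.

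### 4.2 Interchange relaxation

Let $X=[0,1]^n$, with each cube split into $2^n$ equal cubes. Following [10, section 4], take
$$\xi(Z)=\inf_{x\in Z\cap D}f(x,\theta),\qquad\eta(Z)=f(s(Z),\theta).$$
Then A1 holds.

**Example 4.1.** In Example 1.1, condition (a) holds with $\rho=\frac12$, and $\gamma(Z)=O(\operatorname{diam}Z)$. By (3.1), $N(\varepsilon)=O(\varepsilon^{-n})$, so Corollary 3.1 gives the rate $k^{-1/(n+2)}$.

Suppose also that the solution set $X^*$ is finite and that $F(x)-F^*\ge c\operatorname{dist}(x,X^*)^2$ on $X\cap D$, with $c>0$. By (3.1), a cube of side $r$ with positive deficit lies within $O(\sqrt r)$ of $X^*$. Hence $N(\varepsilon)=O(\varepsilon^{-n/2})$, and the rate improves to $k^{-2/(n+4)}$.

If, moreover, $F^*(Z)-L(Z)=O((\operatorname{diam}Z)^2)$, then for $\kappa=0$ each level has a bounded number of cells with positive deficit. The expected error in the optimal value is then $O(\sqrt{(\log k)/k})$.

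**Example 4.2.** In Example 1.2, the function $f(\cdot,\theta)$ is constant on $Z$ unless $\theta$ lies within $\operatorname{diam}Z$ of the sphere of the given radius around $s(Z)$. This event has probability $O(\operatorname{diam}Z)$. Thus $\gamma(Z)=O(\operatorname{diam}Z)$, and condition (b) holds with $\rho=2^{-1/2}$. The rate is again $k^{-1/(n+2)}$.

In both examples the rate $k^{-1/(n+2)}$ extends to $x^k$ after the correction of Remark 2.1 with $p=1$.

## 5 A slowly converging example

We now show that the exponent $1/(n+2)$ cannot be improved for Lipschitz problems. The domain will consist of many regions whose estimates are driven by independent random walks. Each region holds a stock of cells with low bounds, and the split of one such cell is followed by a pause before the next can be split. Only about one region is active at a time, so the stock is used up slowly. The minimum is hidden in a cell that is reached last.

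### 5.1 The problem

Fix $n\ge1$ and $\alpha\in(0,1/12)$, and put $m=\lceil96/\alpha\rceil$. We use the maximum norm. The *regions* are the cubes $Q_r=2re_1+[0,1]^n$, $r=1,\dots,m$, and $X=D$ is their union. The rule $\Psi$ splits $X$ into the regions, and each cube into $2^n$ equal cubes.

Let $s(Z)$ be the lexicographically smallest point of $Z$. Ties for the record are broken in favour of the larger cube, and then of the lexicographically smaller $s(Z)$. The scenario $\theta=(\theta_1,\dots,\theta_m)$ consists of independent symmetric signs, and iteration $i$ uses an independent copy $\theta^i$.

Throughout this section $k$ is sufficiently large, and constants depend only on $n$ and $\alpha$. Let $u$ be the integer power of $2$ with
$$\tfrac12k^{-1/(n+2)-\alpha}<u\le k^{-1/(n+2)-\alpha},$$
and put
$$J=u^{-n},\qquad\delta=\frac{\alpha\log k}J,\qquad w_j=u(1+\delta)^{-j}\quad(j=1,\dots,J).$$
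As $k\to\infty$,
$$\delta\to0,\qquad\delta J\to\infty,\qquad u^2\delta k\to0,\qquad w_J\ge uk^{-\alpha}\ge\tfrac12k^{-1/(n+2)-2\alpha}.\tag{5.1}$$

Each region contains $J$ cubes of side $u$, which we call *reserves*. The larger cubes are called *coarse*, and a region has fewer than $J$ of them. Number the reserves of each region from $1$ to $J$, giving smaller numbers to the children of lexicographically later parents. Define
$$L^0(Z)=\begin{cases}-u,&Z\text{ coarse},\\-w_j,&Z\text{ is reserve }j\text{ of its region},\\0,&Z\text{ has side less than }u.\end{cases}$$

In sections 5.2 and 5.3 we study the auxiliary run with $\xi_i(Z)=\theta^i_r+L^0(Z)$ for cubes $Z\subseteq Q_r$. The observation at the root is inherited by all cells and does not affect the records. Up to a term common to all cells, for $t\ge2$ and $Z\in\mathcal P_t$ in $Q_r$, the quantity $tL_t(Z)$ equals $W^r_t+V_t(Z)$, where
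$$W_t^r=\sum_{i=2}^t\theta_r^i,\qquad V_t(Z)=-u+\sum_{i=2}^tL^0(S_i(Z)).$$
Coarse cubes have $V_t=-ut$, and all other cubes have $V_t>-ut$.

### 5.2 Branching

**Lemma 5.1.** *Fix a region, and let $b$ be the iteration at which its last coarse cube is split. Its reserves are split in the order $1,2,\dots$, at iterations $b<t_1<t_2<\cdots$ that satisfy*
$$t_{j+1}-b\ge(1+\delta)(t_j-b).$$

**Proof.** Within a region, the record minimizes $V_t$. So the coarse cubes are split first, in the tie-breaking order. If $b_j$ is the iteration at which the parent of reserve $j$ is split, then $b=b_1\ge\dots\ge b_J$.

Until it is split, reserve $j$ has $V_t=-v_j(t)$, where $v_j(t)=ub_j+w_j(t-b_j)$. For $t>b$,
$$v_j(t)-v_{j+1}(t)=(w_j-w_{j+1})(t-b_j)+(u-w_{j+1})(b_j-b_{j+1})\ge\delta w_{j+1}(t-b)>0.$$
This proves the assertion about the order.

The descendants of reserve $j$ keep the value $V=-v_j(t_j)$. For reserve $j+1$ to be the record, it is therefore necessary that $v_{j+1}(t_{j+1})\ge v_j(t_j)$. Hence
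$$w_{j+1}(t_{j+1}-t_j)\ge v_j(t_j)-v_{j+1}(t_j)\ge\delta w_{j+1}(t_j-b).\qquad\square$$

**Lemma 5.2.** *There is an integer $B$ with $J\le B\le CJ$ such that, with probability at least $7/8$, all coarse cubes are split by iteration $B$.*

**Proof.** Suppose that $Q_r$ still has a coarse cube in $\mathcal P_t$ and that $W^r_t$ is strictly smaller than all the other walks. Then $Y_t$ is a coarse cube of $Q_r$. So it suffices that every walk be strictly smallest at $J$ or more iterations up to $B$.

Each coordinate of an $m$-dimensional Brownian motion is strictly smallest at time $1/i$ with probability $1/m$. By Blumenthal's zero-one law, this happens for infinitely many $i$ a.s. For $c>0$, consider the set of continuous paths on $[0,1]$ in which every coordinate is strictly smallest throughout some closed interval of length $c$. This set is open, and its Wiener measure exceeds $7/8$ for a sufficiently small $c=c(m)$. Donsker's theorem and the portmanteau theorem now give the assertion with $B=\lceil(J+1)/c\rceil$. $\square$

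### 5.3 Competition between the regions

**Lemma 5.3.** *Let $2B\le T\le k$. The expected number of regions that contain $Y_t$ for some $t\in[T,(1+\delta/2)T)$ is at most $2$.*

**Proof.** Put $\ell=\delta T/2$, $t_0=\lceil T\rceil$ and $q=\lceil16m^4\ell\rceil$. By (5.1), uniformly in $T$, we have $\ell\ge1$, $q\le t_0-2$ and $u^2q=o(1)$.

Let $V^r_t$ be the minimum of $V_t$ over the cells of $\mathcal P_t$ in $Q_r$. Its increments lie in $[-u,0]$. For $r\ne r'$ put
$$\Sigma_t=W^r_t-W_t^{r'},\qquad\Phi_t=\Sigma_t+V^r_t-V^{r'}_t,\qquad\Omega=\max_{0\le i\le\ell}|\Sigma_{t_0+i}-\Sigma_{t_0}|.$$
If both regions contain a record during the interval, then $\Phi$ takes both a nonpositive and a nonnegative value there. Hence $|\Phi_{t_0}|\le u\ell+\Omega$, and so
$$\big|\Phi_{t_0-q}+(\Sigma_{t_0}-\Sigma_{t_0-q})\big|\le u(q+\ell)+\Omega.\tag{5.2}$$

The variables $\Phi_{t_0-q}$, $\Sigma_{t_0}-\Sigma_{t_0-q}$ and $\Omega$ are independent. The second is a sum of $2q$ independent signs, so it falls in any given interval of length $2y$ with probability at most $(y+1)/\sqrt q$. Doob's inequality gives $\mathbb E\Omega\le3\sqrt\ell$. The probability of (5.2) is therefore at most
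$$\frac{u(q+\ell)+3\sqrt\ell+1}{\sqrt q}\le2u\sqrt q+4\sqrt{\ell/q}\le\frac2{m^2}.$$
If $\nu$ is the number of regions in question, then $\nu\le1+\binom\nu2$. Consequently $\mathbb E\nu\le1+\binom m2\cdot2/m^2\le2$. $\square$

**Lemma 5.4.** *There is a nonrandom region whose reserve $J$ is not split during the first $k$ iterations, with probability at least $3/4$.*

**Proof.** Let $\mathcal E$ be the event of Lemma 5.2, so that $b\le B$ in every region on $\mathcal E$.

Put $j_0=\lceil1/\delta\rceil$. Since $t_{j_0}-b\ge j_0$, Lemma 5.1 gives $t_j-b\ge\delta^{-1}(1+\delta)^{j-j_0}$ for $j\ge j_0$. The number of reserves of one region that are split by iteration $2B$ is thus at most
$$j_0+\frac{\log(2B\delta)}{\log(1+\delta)}=O(\delta^{-1}\log\log k)=o(J).$$

Let $K_r$ be the number of reserves of $Q_r$ split during $(2B,k]$. Cover this range by the intervals $[T_l,T_{l+1})$ with $T_l=2B(1+\delta/2)^l\le k$. There are at most $3\delta^{-1}\log k=3J/\alpha$ of them.

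On $\mathcal E$, Lemma 5.1 shows that $t_j>2B$ implies $t_{j+1}\ge(1+\delta/2)t_j$. So each region contributes at most one such split per interval. By Lemma 5.3,
$$\sum_{r=1}^m\mathbb E[K_r\mathbf 1_{\mathcal E}]\le6J/\alpha.$$
Some $r$ therefore has $\mathbb E[K_r\mathbf 1_{\mathcal E}]\le J/16$, and then $\mathbb P(\mathcal E\cap\{K_r\ge J/2\})\le1/8$. With probability at least $3/4$, fewer than $J/2+o(J)<J$ reserves of this region are split by iteration $k$. $\square$

### 5.4 The lower bound

**Theorem 5.1.** *Let $n\ge1$ and $\alpha\in(0,1/12)$, and take the domain, partitioning rule and tie-breaking rule of section 5.1. There are constants $C$ and $k_0$ such that, for every $k\ge k_0$, one can choose an integrand $f$ and i.i.d. observations $(\xi_t,\eta_t)$ with the following properties.*

(a) *The observations are defined on all nonempty compact subsets of $X$, are bounded by $C$, and are $C$-Lipschitz in the Hausdorff distance. The assumptions of [10] hold. So do A1–A4, with $\gamma_0,\sigma,\lambda\le C$, and $N(\varepsilon)\le C\varepsilon^{-n}$ on $(0,1]$ for every $\kappa$.*

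(b) *With probability at least $1/2$, each of the quantities*
$$F^*-L_k(Y_k),\qquad\min_{t\le k}\bar F(Y_t)-F^*,\qquad U_k(X_k)-F^*,\qquad\min_{t\le k}F(x^t)-F^*$$
*is at least $k^{-1/(n+2)-3\alpha}$.*

**Proof.** Let $Z^\circ$ be the reserve provided by Lemma 5.4, and let $x^*$ be its centre. Define
$$F(x)=-\big(w_J/2-\|x-x^*\|\big)_+,\qquad f(x,\theta)=F(x)+\theta_r\quad(x\in Q_r).$$
Then $F^*=-w_J/2$, and $F$ vanishes outside the interior of $Z^\circ$. The regions are at distance at least $1$ from each other, so $f(\cdot,\theta)$ is $3$-Lipschitz.

We define a slack $\pi$ on the cells. Put $\pi(X)=1$. For proper descendants of $Z^\circ$ put $\pi(Z)=\bar F(Z)-F^*(Z)$, and for all other cubes put $\pi(Z)=F^*(Z)-L^0(Z)$. Every cube then satisfies
$$\bar F(Z)-F^*(Z)\le\pi(Z)\le\operatorname{side}(Z).\tag{5.3}$$
Put $\pi=0$ on singletons.

The Hausdorff distance between distinct dyadic cubes is at least half the larger side. The distance between a cube and a singleton is at least half the side of the cube. The distance from $X$ to any cube or singleton is at least $1$. Hence $\pi$ is $2$-Lipschitz where defined. Extend it to all nonempty compact subsets of $X$ with the same constant by McShane's formula, and take the positive part. Set
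$$\xi(Z)=\min_Zf(\cdot,\theta)-\pi(Z),\qquad\eta(Z)=\max_Zf(\cdot,\theta).$$

These observations are bounded and Lipschitz. Their means are valid bounds and are exact on singletons, so the assumptions of [10] and A1 hold. On cubes, (5.3) gives $\gamma(Z)\le2\pi(Z)\le2\operatorname{side}(Z)$, where $\pi(Z)=F^*(Z)-L(Z)$. At the root, $\gamma(X)$ is bounded and $F^*-L(X)\ge1$. This gives A2 and A4 and, by (3.1), the bound on $N(\varepsilon)$. Lemma 4.1(a) gives A3. This proves (a).

For every cube $Z\subseteq Q_r$ other than a proper descendant of $Z^\circ$, we have $\xi(Z)=\theta_r+L^0(Z)$. The records therefore coincide with those of the auxiliary run until $Z^\circ$ is split. By Lemma 5.4 and the Chebyshev inequality, with probability at least $5/8$ the cell $Z^\circ$ is not split during the first $k$ iterations and $\max_r|W_k^r|\le\sqrt{8mk}$.

On this event, every cell $Z\in\mathcal P_t$ with $t\le k$ has $\bar F(Z)=0$. Also $F(s(Z))=0$, because $s(Z)$ is not interior to $Z^\circ$. The second and fourth quantities in (b) thus equal $w_J/2$. Moreover,
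$$kU_k(X_k)=\eta_1(X)+\min_rW^r_k\ge-C\sqrt k.$$
The cell of $\mathcal P_k$ that contains $Z^\circ$ has $V_k\le-w_Jk$, so
$$L_k(Y_k)\le-w_J+Ck^{-1/2}.$$
All four quantities are therefore at least $w_J/2-Ck^{-1/2}$. Since $1/(n+2)+2\alpha<1/2$, it follows from (5.1) that this exceeds $k^{-1/(n+2)-3\alpha}$ for large $k$. $\square$

Since $\alpha$ is arbitrary, no exponent larger than $1/(d+2)$ is possible in the uniform bound of Corollary 3.1(a) when $d$ is an integer. The theorem does not exclude an improvement by a factor $k^{o(1)}$, and it makes no assertion about the almost sure rate of a single fixed problem.

**Remark 5.1.** The deterministic cost $N(\varepsilon)$ and the sampling cost $\sigma^2/\varepsilon^2$ multiply because estimates are inherited. Suppose that $L$ does not decrease from parent to child, as in the example above. Suppose also that all scenarios are stored and that the estimates are recomputed as $L_k(Z)=k^{-1}\sum_{i\le k}\xi_i(Z)$.

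Take $\kappa=0$ and $k>2N(\varepsilon)$. Some $t\in[k/2,k]$ has $L(Y_t)\ge F^*-\varepsilon$. All cells of $\mathcal P_t$, and hence of $\mathcal P_k$, then satisfy $L\ge F^*-\varepsilon-4G(0,k)/k$. Under A1–A3 this gives $\mathbb E|L_k(Y_k)-F^*|\le\varepsilon+5\sigma/\sqrt k$, so the two costs add. Theorem 5.1 shows that the original method, which stores no scenarios, admits no such bound.
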